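\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\nD}[1]{\left\|#1\right\|_{\D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dev}{\mathrm{dev}}

\title{On Compounding Errors of the Neural Net Distance\\ in Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for generative adversarial imitation learning (GAIL) are often proved for the neural net distance. They are linear in the horizon $H=1/(1-\gamma)$, provided that the discriminator class is both expressive and simple. In this paper, we determine what the best discriminator class can achieve. Consider policy classes of dimension $n$, with $m$ expert state-action pairs and an optimization error as small as the generalization error. The best class then has worst-case value discrepancy $\Theta(H^2\sqrt{n/m})$, and $\widetilde\Theta(H^{3/2}\sqrt{n/m})$ if there are only two actions. On a single MDP, a fixed relative accuracy costs $O(n)$ samples with GAIL's original logistic loss, $\Theta(nH)$ with behavioral cloning, and $\Theta(nH^2)$ with the best neural net distance. We also find the optimal rate for exact minimization of an arbitrary function of the occupancy difference. With $n$ decision states and $A$ actions it is $\Theta(H\sqrt{n\min\{H,\log A\}/m})$. Hence no choice of discriminators removes compounding errors from the neural net distance, even where the logistic loss avoids them.
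\end{abstract}

\section{Introduction}

An imitator that errs once may spend the rest of an episode away from the expert. For this reason, imitation learning methods are compared by how their error grows with the horizon $H=1/(1-\gamma)$. Behavioral cloning (BC) fits the expert's actions, and its error can grow quadratically \citep{ross10}. Apprenticeship learning \citep{abbeel04,syed07} and GAIL \citep{ho16} fit the expert's state-action distribution instead.

\citet{xu19} gave a value discrepancy bound for GAIL whose leading factor is $H$, against $H^2$ for BC. To handle finite samples, they replaced GAIL's logistic loss by the neural net distance of a discriminator class $\D$. Their bound then involves a Rademacher complexity, which favors a small $\D$, and a compatibility coefficient, which favors a large one. They recommend balancing the two. Their analysis does not say whether a good balance exists, or how much horizon dependency it hides.

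In this paper, we optimize over all discriminator classes. The class may depend on the dynamics, the policy class and the sample size, and it need not consist of neural nets. We prove three results, summarized in Table~\ref{tab:main}.

First, the best neural net distance has worst-case value discrepancy $\Theta(H^2\sqrt{n/m})$. This has the same form as the bound that \citet{xu19} prove for BC. The lower bound permits an optimization error of the order of the generalization error, as their analysis does.

Second, the objective is to blame. On the same instances, GAIL with the logistic loss attains $O(H\sqrt{n/m})$ under the same rule for optimization error.

Third, exact optimization does not restore linear horizon dependency. We find the optimal rate among all objectives that depend only on the difference between the empirical and the learned distributions.

\begin{table}[ht]
\caption{Value discrepancy from $m$ samples. All rates are capped at $H$. The first row is from \citet{xu22}, where $m$ counts trajectories.}
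\label{tab:main}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Setting} & \textbf{Objective} & \textbf{Value discrepancy} & \textbf{Source}\\ \midrule
Tabular, exact minimization & total variation & $\Theta(H\sqrt{|S|/m})$ & prior work\\ \midrule
Dimension $n$ & best neural net distance & $\Theta(H^2\sqrt{n/m})$ & Theorem \ref{thm:rate}\\
Dimension $n$, two actions & best neural net distance & $\widetilde\Theta(H^{3/2}\sqrt{n/m})$ & Theorem \ref{thm:rate}\\
Hard instances for both rows & BC & $O(H^2n/m)$ & Theorem \ref{thm:logistic}\\
Hard instances for both rows & logistic GAIL & $O(H\sqrt{n/m})$ & Theorem \ref{thm:logistic}\\ \midrule
$n$ decision states, exact & best residual objective & $\Theta(H\sqrt{n\min\{H,\log A\}/m})$ & Theorem \ref{thm:exact}\\
$n$ decision states, exact & BC, logistic GAIL & $O(H^2n/m)$ & Lemma \ref{lem:fast}\\ \bottomrule
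\end{tabular}}
\end{table}

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:tools} develops tools that apply to all discriminator classes at once. Sections~\ref{sec:approx} and~\ref{sec:exact} treat approximate and exact minimization. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

\textbf{Markov decision process.} We consider finite discounted MDPs with $H=1/(1-\gamma)\ge2$. Each state has its own set of actions, and rewards satisfy $|r|\le1$. Let $\rho_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, and let $d_\pi$ be its state marginal. The policy value is $V^\pi=H\ip{r}{\rho_\pi}$. Lemmas 4.2 and 4.3 of \citet{xu19} state that any two stationary policies satisfy
\begin{equation}\label{eq:prop}
|V^\pi-V^{\pi'}|\le 2H\,\TV(\rho_\pi,\rho_{\pi'})\le 2H^2\,\E_{s\sim d_{\pi'}}\TV\bigl(\pi(\cdot|s),\pi'(\cdot|s)\bigr).
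\end{equation}
We write $\delta_x$ for the point mass at $x$. Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants only.

\textbf{Imitation learning.} We use the sampling model of \citet{xu19}. The learner receives $m$ independent pairs from $\rho_E=\rho_{\pi_E}$, with empirical distribution $\hat\rho$. It knows the dynamics and a class $\Pi$ containing the deterministic expert $\pi_E$. It does not know the reward.

A method is specified by a training loss $L(\pi)$, which depends on $\hat\rho$. A policy is \emph{$\epsilon$-optimal} if $L(\pi)\le\min_\Pi L+\epsilon$. Different losses have different scales, so we measure $\epsilon$ against the loss of the expert itself.

\begin{Definition}
The \emph{noise level} of $L$ is $\ell(\pi_E)=\E L(\pi_E)$, where the data are drawn from $\rho_E$. Let
\[
\Risk(L)=\sup_{\pi_E}\ \sup_{|r|\le1}\ \E\Bigl[\sup\bigl\{|V^{\pi_E}-V^\pi| : \pi\text{ is }2\ell(\pi_E)\text{-optimal}\bigr\}\Bigr].
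\]
Let $\Risk_0(L)$ be the same quantity with the inner supremum over exact minimizers.
\end{Definition}

\subsection{Behavioral Cloning}

For a deterministic class, BC uses $L_{\mathrm{BC}}(\pi)=\hat\rho\{(s,a):\pi(s)\ne a\}$. Its noise level is zero. The \emph{dimension} of $\Pi$ is the VC dimension of the functions $(s,a)\mapsto\one[\pi(s)\ne a]$, also called the graph dimension.

For a class $\D$ of functions with values in $[-1,1]$, let $\dev(\D)=\E\sup_{f\in\D}|\ip{f}{\hat\rho-\rho_E}|$. We use three standard facts \citep[Chapters 2 and 8]{vershynin18}. A finite class has $\dev(\D)=O(\sqrt{\log(2|\D|)/m})$. A class of indicators of VC dimension at most $n$, where $n\geq1$, has $\dev(\D)=O(\sqrt{n/m})$. For $\zeta\le1/2$, such a class has a $\zeta$-cover of size $\zeta^{-O(n)}$ in $L^1$ of any distribution.

\subsection{Adversary-based Imitation Learning}

A \emph{discriminator class} $\D$ is any bounded set of real functions on state-action pairs that contains the zero function. Put $\nD{z}=\sup_{f\in\D}\ip fz$. This is nonnegative, positively homogeneous and subadditive, but it need not be symmetric. The \emph{neural net distance} objective is
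\begin{equation}\label{eq:nn}
L_\D(\pi)=\nD{\hat\rho-\rho_\pi}.
\end{equation}
By symmetrization, $2\ell(\pi_E)$ is at most four times the expected Rademacher complexity of $\D$. The bound in Lemma 6.1 of \citet{xu19} already contains the sum of $\epsilon$ and four times the Rademacher complexity. So our tolerance at most doubles that bound in expectation.

More generally, a \emph{residual objective} is
\begin{equation}\label{eq:res}
L_\Psi(\pi)=\Psi(\hat\rho-\rho_\pi),
\end{equation}
where $\Psi$ is lower semicontinuous, takes values in $\mathbb R\cup\{+\infty\}$, and is fixed before the data are seen. This covers \eqref{eq:nn}. It also covers the occupancy matching objective of \citet{ho16}, which is Eq.~(8) of \citet{xu19}, for every regularizer that does not depend on the data.

The original GAIL objective is not defined through the residual. For a class $\F$ of logits, it equals, up to an additive constant,
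\begin{equation}\label{eq:log}
L^{\log}_\F(\pi)=\sup_{f\in\F}\ \ip{\varphi(f)}{\hat\rho}+\ip{\varphi(-f)}{\rho_\pi},
\qquad \varphi(t)=\log\frac{2}{1+e^{-t}}.
\end{equation}
We call this \emph{logistic GAIL}.

\section{Related Work}\label{sec:related}

Value bounds linear in $H$ hold when the reward lies in $\D$, or in its span with bounded coefficients \citep{xu20,swamy21}. Like \citet{xu19}, we ask for a guarantee for every bounded reward. For a finite $\Pi$, the discriminators of \citet{yatracos85} give $O(H\sqrt{\log|\Pi|/m})$. Hard classes must therefore have large cardinality, although ours have small dimension.

The closest lower bounds concern the total variation objective. \citet{swamy22} prove $\Omega(H/\sqrt m)$, and \citet{xu22} prove the tight rate $\Theta(\min\{H,H\sqrt{|S|/m}\})$, both for $m$ trajectories. These bounds are linear in $H$, and they leave open whether other discriminators do better. Lemma~\ref{lem:deficit} builds on an observation of \citet{xu22}: an undersampled state leaves spare mass that may go to a wrong action.

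Better rates are known for other kinds of methods. Examples are replay-based estimators \citep{rajaraman20,swamy22} and, for a regularized gap, occupancy-weighted reward penalties \citep{zhou26}. With whole trajectories, BC itself can have linear horizon dependency \citep{foster24}. Our superlinear bounds concern independent pairs.

For generative models, the trade-off between discrimination and generalization is due to \citet{arora17} and \citet{zhang18}. \citet{bai19} resolve it for several generator families by tailoring the discriminators. The negative results of \citet{arora17} and \citet{chen22} restrict the size of the discriminator. Ours allow any class, chosen after the generator family. In spirit, Section~\ref{sec:approx} resembles the limits of uniform convergence found by \citet{nagarajan19}.

We borrow three further ideas. Distributions that carry a tag identifying their own parameter appear in \citet{bendavid23}. The growth of complexity with the horizon when a VC class is iterated appears in \citet{kearns99} and \citet{joshi25}. Using the curvature of a loss to absorb sampling noise is the offset method of \citet{liang15}.

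\section{Noise Analysis in Occupancy Matching}\label{sec:tools}

In this section, we show two ways in which sampling noise constrains every objective of the form \eqref{eq:nn} or \eqref{eq:res}. We begin with a standard moment bound.

\begin{lem}\label{lem:moment}
Let $Y$ be a sum of independent centered variables with values in $[-1,1]$, and let $v=\E Y^2$. Then $\E|Y|\ge\frac12\min\{v,\sqrt v\}$.
\end{lem}
\begin{proof}
We have $\E Y^4\le v+3v^2$. H\"older's inequality gives $v\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$. Hence $\E|Y|\ge v/\sqrt{1+3v}$.
\end{proof}

The next lemma says that a class with a low noise level cannot react strongly to random shifts of mass among frequently visited pairs.

\begin{lem}\label{lem:noise}
Let $\rho$, $\mu_i$ and $\mu_i'$ be distributions with $\rho\ge\beta\sum_i(\mu_i+\mu_i')$ for some $\beta>0$. Let $\hat\rho$ be the empirical distribution of $m$ samples from $\rho$, and let $\xi_i$ be independent uniform signs. Then every discriminator class satisfies
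\[
\E\Bigl\|\sum_i\xi_i(\mu_i-\mu_i')\Bigr\|_\D\le4\max\Bigl\{\frac1\beta,\sqrt{\frac m\beta}\Bigr\}\ \E\nD{\hat\rho-\rho}.
\]
\end{lem}
\begin{proof}
View $\rho$ as a mixture of the $\mu_i$ and $\mu_i'$, each with weight $\beta$, and a remainder. Let $n_i$ and $n_i'$ count the samples drawn from $\mu_i$ and $\mu_i'$, and put $Y_i=n_i-n_i'$. Swapping $n_i$ with $n_i'$ preserves the joint law of the counts. So we may write $Y_i=\xi_i|Y_i|$, with $\xi$ independent of all the variables $|Y_i|$ and $n_i+n_i'$. It follows that
\[
\E[\hat\rho-\rho\mid\xi]=\frac{\E|Y_1|}{2m}\sum_i\xi_i(\mu_i-\mu_i').
\]
Now apply Jensen's inequality. Since $\E Y_1^2=2m\beta$, Lemma~\ref{lem:moment} gives $\E|Y_1|\ge\frac12\min\{m\beta,\sqrt{m\beta}\}$.
\end{proof}

The last lemma concerns exact minimization. Suppose that a state is expected $\lambda$ times in the data but appears only $N<\lambda$ times. The learner must assign the missing mass to some action. A residual objective cannot use the observed action to make this choice.

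\begin{lem}\label{lem:deficit}
Suppose that policies are tuples $w=(w_1,\dots,w_n)$ of distributions on a finite set $\C$, and that
\[
m\rho_w=\nu+\lambda\sum_{c=1}^n\sum_{a\in\C}w_c(a)\,e_{c,a}
\]
for a fixed vector $\nu$, a number $\lambda>0$ and linearly independent vectors $e_{c,a}$. Let the expert play $(a_1,\dots,a_n)$. Given counts $N_1,\dots,N_n\ge0$, put $Z=m\hat\rho-\sum_cN_ce_{c,a_c}$. Let $\hat w$ be the minimizer of $L_\Psi$ whose residual is lexicographically smallest. Then for every $c$ there is a distribution $q_c$ on $\C$, determined by $Z$, $(N_i)_i$ and $(a_i)_{i\ne c}$, such that
\[
1-\hat w_c(a_c)\ge(1-N_c/\lambda)_+\,\bigl(1-q_c(a_c)\bigr).
\]
\end{lem}
\begin{proof}
We may assume $N_c<\lambda$. In the variables $u_i=\lambda w_i-N_i\delta_{a_i}$, the residual is
\[
m(\hat\rho-\rho_w)=Z-\nu-\sum_{i,a}u_i(a)\,e_{i,a}.
\]
Let $U$ be the set of $u$ such that $u_c\ge0$ has total mass $\lambda-N_c$, and $u_i+N_i\delta_{a_i}\ge0$ has total mass $\lambda$ for each $i\ne c$. This set corresponds exactly to the policies with $w_c(a_c)\ge N_c/\lambda$. Given $Z$, neither $U$ nor the displayed formula involves $a_c$.

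Let $u^\circ$ minimize the objective over $U$, with the same tie-breaking. It exists by compactness and lower semicontinuity, and it is unique by linear independence. Put $q_c=u^\circ_c/(\lambda-N_c)$. If $\hat w_c(a_c)<N_c/\lambda$, the claim is immediate. Otherwise the global minimizer lies in $U$, so it equals $u^\circ$, and the claim holds with equality.
\end{proof}

\section{The Neural Net Distance}\label{sec:approx}

In this section, we construct an instance on which no discriminator class avoids compounding errors. We then compare the three losses on it.

\textbf{The MDP.} Fix $n\ge1$ and $p\in(0,1/256]$. The instance has two shapes:
\[
\text{wide: }(k,T)=(\lfloor H^2\rfloor,1),\qquad\text{narrow: }(k,T)=(\lfloor H\rfloor,\lfloor H\rfloor).
\]
In both, $T\le H$ and $Tk\le H^2$. There are $n$ \emph{blocks}, each with two \emph{rooms} numbered $0$ and $1$. An episode takes place in a single room, chosen uniformly. Every room has the following parts.
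\begin{itemize}
\item A tree of depth $T$ starts at the \emph{entrance}. Its $2^k$ paths are indexed by $v\in\{\pm1\}^k$. The wide tree has $2^k$ actions at the entrance, and the narrow tree is binary.
\item Path $v$ leads to a \emph{corridor} of $T$ single-action states and then to a \emph{hub} $u_v$. The hub is reached $2T$ steps after the entrance.
\item At $u_v$, the action $\sigma\in\{\pm1\}$ moves to the \emph{cell} $(j,\sigma v_j)$, with $j$ uniform in $\{1,\dots,k\}$.
\item Each of the $2k$ cells $(j,b)$ has two actions. The action \textsf{stay} is a self-loop, and \textsf{back} returns to the entrance.
\end{itemize}
The episode starts at the entrance with probability $p$, and at a uniform cell otherwise. In the narrow shape, every state has at most two actions.

\textbf{The policies.} A policy in $\Pi$ has parameters $g_c\in\{0,1\}$, $v_c\in\{\pm1\}^k$ and $\sigma_c,\tau_c\in\{\pm1\}$ for each block $c$. In both rooms of the block it follows path $v_c$. Off this path it turns toward the path in the left-to-right order, so on the binary tree it is a threshold function. Room $g_c$ is \emph{quiet}: there the policy plays $\sigma_c$ at hubs and \textsf{stay} at cells. The other room is \emph{busy}: there it plays $\tau_c$ at hubs and \textsf{back} at cells.

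Write $x_c$ and $h_c$ for the hub pairs that the policy visits in the quiet and the busy room. Write $z_{c,j,b}$ for the \textsf{stay} pairs of the quiet room. Put $\alpha=\gamma^{2T+1}$. Since $\gamma^H\ge1/4$ and $\gamma\ge1/2$, we have $\alpha\ge1/32$.

\begin{lem}\label{lem:instance}
The class $\Pi$ has dimension at most $5n$. Every $\pi\in\Pi$ satisfies
\[
\rho_\pi(x_c)=\omega:=\frac{p\gamma^{2T}}{2nH},\qquad
\rho_\pi(z_{c,j,b})=\frac1{2nk}\Bigl(\frac{1-p}2+p\alpha\one[b=\sigma_cv_{c,j}]\Bigr)\ge\frac1{8nk}.
\]
In the busy room, every pair on the route from the entrance to the hub, including $h_c$, has mass at least $1/(256nT)$.
\end{lem}
\begin{proof}
Fix a block and the values of $(g_c,\sigma_c,\tau_c)$. The remaining class, indexed by $v_c$, has dimension at most one. By Sauer's lemma, a shattered set with $i$ pairs in this block has $2^i\le8(i+1)$, so $i\le5$.

In the quiet room, an episode that starts at the entrance visits the hub once, at time $2T$. It is absorbed in a cell at time $2T+1$. This gives both formulas. In the busy room, each pair on the route is visited by time $2T+1$, and then every $2T+2$ steps. Its mass is at least
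\[
\frac{(1-\gamma)\alpha}{2n(1-\gamma^{2T+2})}\ge\frac{\alpha}{2n(2T+2)}\ge\frac1{256nT}.\qedhere
\]
\end{proof}

\subsection{Horizon Dependency}

A discriminator has two ways to detect a wrong sign $\sigma_c$. It may look at the cells, but doing so for most of the $2^k$ vectors $v$ collects noise from $k$ dimensions. Or it may look at the quiet hub, which is so rarely visited that it needs a large weight. That hub is busy for other experts, and for them the large weight amplifies the noise. By symmetry between the rooms, no weighting suits all experts.

\begin{thm}\label{thm:lower}
Let $\kappa=\max\{1,\sqrt{m/(nk)}\}$ and $\eta=1040\,p\kappa$, and assume $\eta\le1/2$. For every discriminator class $\D$, there are an expert $\pi_E\in\Pi$ and a reward with the following properties, where $\ell=\ell(\pi_E)$ is the noise level of $L_\D$.
\begin{enumerate}
\item[(i)] With probability at least $1/3$, some $2\ell$-optimal policy has $V^{\pi_E}-V^\pi\ge pH/32$.
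\item[(ii)] If $n=1$, then for every data set, some $\eta\ell$-optimal policy has $V^{\pi_E}-V^\pi\ge pH/32$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\bar\pi$ be obtained from $\pi$ by flipping every $\sigma_c$, and let $\bar x_c$ be its quiet hub pairs. By Lemma~\ref{lem:instance},
\begin{equation}\label{eq:delta}
\Delta(\pi):=\rho_\pi-\rho_{\bar\pi}=\omega\sum_c(\delta_{x_c}-\delta_{\bar x_c})+\frac{p\alpha}{2nk}\sum_{c,j}\sigma_cv_{c,j}\,(\delta_{z_{c,j,+}}-\delta_{z_{c,j,-}}).
\end{equation}
Draw $\pi$ uniformly from $\Pi$, and put $\bar\ell=\E_\pi\ell(\pi)$. We bound the expected norm of each term.

\emph{The cells.} Given $(g_c)_c$, the signs $\sigma_cv_{c,j}$ are independent and uniform. Apply Lemma~\ref{lem:noise} with $\beta=1/(8nk)$ to each policy with these quiet rooms, and average. The second term of \eqref{eq:delta} has expected norm at most
\[
\frac{p}{2nk}\cdot4\max\{8nk,\sqrt{8nkm}\}\,\bar\ell\le16\,p\kappa\bar\ell.
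\]

\emph{The hubs.} Let $\nu_c$ and $\nu_c'$ be the uniform distributions on the \textsf{stay} pairs of the quiet and the busy room. Multiplying the summands of the first term by independent signs $\xi_c$ does not change its law. Write
\[
\delta_{x_c}-\delta_{\bar x_c}=(\delta_{x_c}-\nu_c')-(\delta_{\bar x_c}-\nu_c').
\]
Because $\pi$ is uniform, both $(x_c,\nu_c')_c$ and $(\bar x_c,\nu_c')_c$ have the same law as $(h_c,\nu_c)_c$. Moreover $\rho_\pi\ge\beta\sum_c(\delta_{h_c}+\nu_c)$ with $\beta=1/(256nT)$. By Lemma~\ref{lem:noise}, the first term has expected norm at most
\[
2\omega\,\E\Bigl\|\sum_c\xi_c(\delta_{h_c}-\nu_c)\Bigr\|_\D\le\frac{4p}{nH}\max\{256nT,16\sqrt{nTm}\}\,\bar\ell\le1024\,p\kappa\bar\ell.
\]
The last step uses $T\le H$ and $T/H^2\le1/k$.

Thus $\E_\pi[\nD{\Delta(\pi)}-\eta\ell(\pi)]\le0$. Choose $\pi_E$ with $\nD{\Delta(\pi_E)}\le\eta\ell(\pi_E)$. Using its parameters, set $r(z_{c,j,b})=b\sigma_cv_{c,j}$. Set $r=1$ on corridor $v_c$ of each busy room, and $r=0$ elsewhere. By \eqref{eq:delta}, $V^{\pi_E}-V^{\bar\pi_E}=Hp\alpha\ge pH/32$.

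For (i), Markov's inequality gives $L_\D(\pi_E)\le3\ell/2$ with probability at least $1/3$. On this event, $L_\D(\bar\pi_E)\le3\ell/2+\eta\ell\le2\ell$. Since $L_\D\ge0$, the policy $\bar\pi_E$ is $2\ell$-optimal.

For (ii), let $\pi^*$ be a minimizer. If its $g$ or $v$ is wrong, it puts mass at most $p/2$ on the rewarded corridor, while the expert puts at least $1/256$. It also gains no more than the expert on the cells. So it loses at least $H/512\ge pH/32$. If $g$ and $v$ are right and $\sigma$ is wrong, it loses $Hp\alpha$. In the remaining case, flipping its $\sigma$ adds $\Delta(\pi_E)$ to the residual. This gives an $\eta\ell$-optimal policy that loses $Hp\alpha$.
\end{proof}

Part (ii) shows that the size of the tolerance matters only as a multiplicative factor. In the wide shape, a tolerance of $\eta\ell$ permits a value discrepancy of $\Omega(\eta\min\{H,H^2/\sqrt m\})$. Taking $\eta=1/2$ in part (i) gives the lower bounds in the next theorem. The upper bounds are proved in Appendix~\ref{app:approx}.

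\begin{thm}\label{thm:rate}
Let $n\ge5$. Taking the supremum over all MDPs with discount $\gamma$ and all deterministic classes of dimension at most $n$,
\[
\sup\ \inf_\D\ \Risk(L_\D)=\Theta\Bigl(\min\Bigl\{H,\ H^2\sqrt{n/m}\Bigr\}\Bigr).
\]
If every state has at most two actions, the same quantity is of order $\min\{H,H^{3/2}\sqrt{n/m}\}$, up to a factor $O(\log(Hm))$.
\end{thm}

Theorem~\ref{thm:rate} bounds the actual error of near-minimizers. So neither a better $\D$ nor a sharper passage from the neural net distance to the policy value can give a guarantee linear in $H$ for classes of bounded dimension. The remaining powers of $H$ must appear in the terms that depend on $\D$.

\subsection{Sample Complexity}

The instances above are not hard for imitation as such.

\begin{thm}\label{thm:logistic}
The following hold in both shapes and for every $m$.
\begin{enumerate}
\item[(i)] There is a class $\F$ of logits, bounded by an absolute constant and depending only on the instance, with $\Risk(L^{\log}_\F)=O(H\sqrt{n/m})$. With an arbitrary tolerance $\epsilon$ in place of $2\ell$, the bound is $O(H\sqrt{n/m+\epsilon})$.
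\item[(ii)] BC has $\Risk(L_{\mathrm{BC}})=O(H^2n/m)$. If $m\le nH$, then $\Risk(L_{\mathrm{BC}})\ge pH/64$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:approx}. The logistic loss penalizes a large logit wherever both distributions have mass. We attach to the test for $v$ a large logit on all other corridors, which switches that test off unless the expert uses corridor $v$. Only a constant number of tests per block remain active. In the neural net distance the same term cancels in expectation between $\hat\rho$ and $\rho_E$.

\begin{cor}\label{cor:three}
Take the wide instance with $p=1/2080$. The number of samples required for $\Risk\le pH/100$ is
\begin{itemize}
\item $O(n)$ for logistic GAIL,
\item $\Theta(nH)$ for BC,
\item $\Theta(nH^2)$ for the best neural net distance.
\end{itemize}
\end{cor}
\begin{proof}
If $m\le n\lfloor H^2\rfloor$, then $\kappa=1$ and $\eta=1/2$. Theorem~\ref{thm:lower} gives $\Risk(L_\D)\ge pH/96$ for every $\D$. The other claims follow from Theorems~\ref{thm:rate} and~\ref{thm:logistic}.
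\end{proof}

On this MDP, GAIL does save a factor $H$ over BC. Replacing its loss by a neural net distance turns that saving into a cost of a factor $H$.

\section{Exact Occupancy Matching}\label{sec:exact}

We now remove the optimization error and allow every residual objective, convex or not. A \emph{decision state} is a state with more than one action. Let $\mathcal M(n,A)$ be the set of MDPs with discount $\gamma$, at most $n$ decision states, and at most $A$ actions per state. As in tabular apprenticeship learning, $\Pi$ consists of all stationary policies. The expert is any deterministic policy.

\subsection{Horizon Dependency}

\begin{thm}\label{thm:exact}
For all $n,m\ge1$ and $A\ge2$,
\[
\sup_{\mathcal M(n,A)}\ \inf_\Psi\ \Risk_0(L_\Psi)=\Theta\Biggl(H\min\Biggl\{1,\sqrt{\frac{n\min\{H,\log A\}}{m}}\Biggr\}\Biggr).
\]
The lower bound holds with an optimal expert and with ties broken by the lexicographic order on residuals. If $\log A\ge H$, a neural net distance attains the upper bound.
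\end{thm}

The proof is in Appendix~\ref{app:exact}. When $\log A\ge H$, a single decision state already forces a discrepancy of order $H^{3/2}/\sqrt m$ for $m\ge H$. That state has mass of order $1/H$, so its count often falls short by a fraction of order $\sqrt{H/m}$. By Lemma~\ref{lem:deficit}, the objective must place this fraction using only the noise at later states. We arrange that this noise does not reveal the expert's action.

The same lemma extends the known tabular lower bound from total variation to every residual objective, also when whole trajectories are observed.

\begin{cor}\label{cor:traj}
There is an MDP with $n+1$ states and at most two actions per state on which every residual objective has $\Risk_0=\Omega(H\min\{1,\sqrt{n/m}\})$. This remains true if $\hat\rho$ is the average discounted occupancy of $m$ whole trajectories.
\end{cor}
\begin{proof}
Make all states absorbing. Give $n$ of them two actions and initial mass $1/(2n)$ each, and give the last a single action. A trajectory of the expert repeats one pair, so the two sampling models coincide.

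Draw the expert uniformly and give reward $1$ to its actions at the decision states. Apply Lemma~\ref{lem:deficit} with $e_{c,a}=\delta_{(c,a)}$ and $\lambda=m/(2n)$, where $N_c$ is the count of state $c$. Then $Z$ is a function of the counts, so $q_c(a_c)$ has mean $1/2$ given the counts. Lemma~\ref{lem:moment} gives $\E(\lambda-N_c)_+\ge\frac18\min\{\lambda,\sqrt\lambda\}$. The expected discrepancy is therefore at least $\frac H{32}\min\{1,\lambda^{-1/2}\}$.
\end{proof}

\subsection{Sample Complexity}

For comparison, we record fast rates for the other two losses. The bound for BC is the missing-mass argument of \citet{rajaraman20}.

\begin{lem}\label{lem:fast}
On $\mathcal M(n,A)$, any policy that copies the expert at the observed states has expected value discrepancy at most $2H^2n/m$. Let $\F$ consist of all logits that are constant outside the decision states. Then $\Risk_0(L^{\log}_\F)\le\Risk(L^{\log}_\F)=O(H^2n/m)$.
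\end{lem}
\begin{proof}
A state of mass $w$ contributes $w(1-w)^m\le1/m$ to the expected unobserved mass. With \eqref{eq:prop}, this proves the first claim.

For the second, merge all pairs outside the decision states into one point. Then $L^{\log}_\F$ is twice the Jensen--Shannon divergence between the merged distributions. Bounding KL by $\chi^2$ gives $2D_{\mathrm{JS}}(P,Q)\le\sum_x(P_x-Q_x)^2/(P_x+Q_x)$. The merged $\rho_E$ has at most $n+1$ atoms, so $\ell(\pi_E)\le n/m$. Letting the logit tend to $-\infty$ on non-expert actions gives $L^{\log}_\F(\pi)\ge\log2\cdot\rho_\pi\{a\ne\pi_E(s)\}$. Now apply \eqref{eq:prop} with the learned policy in the role of $\pi'$.
\end{proof}

Suppose that $\log A\ge H$ and that the target discrepancy $\epsilon_V$ is at most a small constant times $H$. In the worst case, the best residual objective needs $\Theta(nH^3/\epsilon_V^2)$ samples. BC and logistic GAIL need only $O(nH^2/\epsilon_V)$.

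\section{Conclusion}

We have determined how far guarantees based on the neural net distance can be improved by choosing the discriminator class. With an optimization error at the noise level, the optimal horizon exponent is $2$ in general and $3/2$ with two actions. With exact optimization, a bounded number of decision states and many actions, it is $3/2$. The logistic loss has exponent $1$ on the instances behind the first two bounds, so it should not be analyzed as if it were a neural net distance.

Our superlinear bounds use independent state-action pairs and an unrestricted bounded reward. The quadratic bound also uses a positive tolerance and an expert that need not be optimal, both of which \citet{xu19} allow. We do not know whether it holds for exact minimizers.

\appendix
\section{Proofs of Results in Section \ref{sec:approx}}\label{app:approx}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
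For the lower bounds, use Theorem~\ref{thm:lower}(i) with $\lfloor n/5\rfloor$ blocks and $p=1/(2080\kappa)$. The risk is $\Omega(H/\kappa)=\Omega(H\min\{1,\sqrt{nk/m}\})$. The wide shape gives the first claim and the narrow shape gives the second.

For the upper bounds, the risk never exceeds $2H$. Every $2\ell$-optimal $\pi$ satisfies
\begin{equation}\label{eq:tri}
\nD{\rho_E-\rho_\pi}\le\nD{\rho_E-\hat\rho}+\nD{\hat\rho-\rho_E}+2\ell,
\end{equation}
and the right side has mean at most $4\,\dev(\D)$.

In the general case, let $\D$ consist of zero and the functions $f_\pi=\one[\pi(s)\ne a]$. Since $\ip{f_\pi}{\rho_\pi}=0$, we have $\rho_E\{\pi(s)\ne a\}\le\nD{\rho_E-\rho_\pi}$. By \eqref{eq:prop} and \eqref{eq:tri}, the risk is at most $8H^2\dev(\D)=O(H^2\sqrt{n/m})$.

With two actions, put $\zeta=1/m$ and $t_0=\lceil H\log(2/\zeta)\rceil$. We approximate each $\pi\in\Pi$ by a sequence of decision rules $\pi_0,\dots,\pi_{t_0-1}$, followed by a fixed rule. The rules before time $t$ determine the law of $s_t$. Fix a cover of $\Pi$ of radius $\zeta/(2t_0)$ for the disagreement probability under this law. Since there are two actions, it can be taken of size $(2t_0/\zeta)^{O(n)}$. Let $\pi_t$ be its element closest to $\pi$.

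The resulting policy agrees with $\pi$ for $t_0$ steps with probability at least $1-\zeta/2$, and $\gamma^{t_0}\le\zeta/2$. So its occupancy is within $\zeta$ of $\rho_\pi$ in total variation. We obtain a $\zeta$-cover $\{\rho_i\}$ whose log-size is $O(nH\log^2(Hm))$.

Following \citet{yatracos85}, let $\D$ consist of the indicators of the sets $\{\rho_i>\rho_j\}$. Then $\TV(\rho_E,\rho_\pi)\le\nD{\rho_E-\rho_\pi}+4\zeta$. By \eqref{eq:prop} and \eqref{eq:tri}, the risk is $O(H^{3/2}\sqrt{n/m}\,\log(Hm))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}(i)]
We have $\varphi(t)=t/2-\log\cosh(t/2)$. Hence $|\varphi(t)|\le|t|$, $\varphi(t)\ge t/2-t^2/8$ and $\varphi(t)\le\log2+\min\{t,0\}$. Also $\varphi(t)+\varphi(-t)\le-t^2/5$ for $|t|\le1$. Finally, every centered $Y$ and every $a>0$ satisfy
\begin{equation}\label{eq:offset}
\E(Y-a)_+\le\E Y^2/(4a).
\end{equation}

\emph{The logits.} Let $\F$ consist of all sums $\sum_cf_c$, where $f_c$ is supported on block $c$ and is one of the following.
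\begin{itemize}
\item The zero function.
\item The indicator of the \textsf{stay} pairs of one room, of one corridor, or of one hub pair.
\item A test $f_{g,v,\sigma}$. It equals $p\alpha\,b\sigma v_j$ on the \textsf{stay} pair at cell $(j,b)$ of room $g$. It equals $768$ on its \emph{gate}, which consists of the \textsf{stay} pairs of room $1-g$ and all corridors with index other than $v$. It vanishes elsewhere.
\end{itemize}
The loss splits over blocks as $L^{\log}_\F=\sum_cL_c$, with $L_c\ge0$.

\emph{The noise level.} Fix a block $c$, with set of pairs $B$, so that $\rho_E(B)=1/n$. Put $G(f)=\ip{\varphi(f)}{\hat\rho}+\ip{\varphi(-f)}{\rho_E}$. If $(g,v)\ne(g_c,v_c)$, the gate of $f_{g,v,\sigma}$ has expert mass at least $1/(256n)$. All such tests therefore satisfy
\[
G(f_{g,v,\sigma})\le\hat\rho(B)+\frac1n-\frac3n.
\]
By \eqref{eq:offset}, the positive part of the right side has mean at most $1/(4m)$.

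Only seven other choices of $f_c$ are nonzero somewhere on the support of $\rho_E$: five indicators and two tests. Each is bounded by $1$ on that support. For each, $G(f)$ has mean at most $-\ip{f^2}{\rho_E}/5$ and variance at most $\ip{f^2}{\rho_E}/m$. By \eqref{eq:offset}, $\E\, G(f)_+\le5/(4m)$. Summing gives $\E L_c(\pi_E)\le9/m$, so $\ell(\pi_E)\le9n/m$.

\emph{Detecting errors.} A policy $\pi$ can make four kinds of error in block $c$:
\begin{enumerate}
\item $g_c$ is wrong;
\item $v_c$ is wrong;
\item $g_c$ and $v_c$ are right, but $\tau_c$ is wrong;
\item $g_c$ and $v_c$ are right, but $\sigma_c$ is wrong.
\end{enumerate}
Let $S_1$ be the set of the expert's \textsf{stay} pairs in this block, $S_2$ its busy corridor, and $S_3=\{h_c\}$. For $i\le3$, error $i$ implies $\rho_\pi(S_i)=0$. The indicator of $S_i$ then gives $L_c(\pi)\ge Y_i:=\hat\rho(S_i)/3$. Put $w_i=\rho_E(S_i)$.

For error 4, use the test $f$ with the expert's parameters. Neither policy visits its gate. We get $L_c(\pi)\ge Y_4:=\ip{\varphi(f)}{\hat\rho}+\ip{\varphi(-f)}{\rho_\pi}$, and $Y_4$ is the same for all $\pi$ with this error. Put $w_4=(p\alpha)^2/n$. By \eqref{eq:delta}, $\ip f{\rho_E-\rho_\pi}=w_4$. Also $\ip{f^2}{\rho_E+\rho_\pi}\le w_4$. Hence $\E Y_4\ge w_4/2-w_4/8$.

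In all four cases, $Y_i$ has mean at least $w_i/3$ and variance at most $w_i/m$. Let $W_c=\sum_{i=1}^4(w_i/6-Y_i)_+$. By \eqref{eq:offset}, $\E W_c\le6/m$. Every policy with error $i$ satisfies $w_i\le6(L_c(\pi)+W_c)$.

\emph{Summing over blocks.} Let $t_c$ be the contribution of block $c$ to $\TV(\rho_\pi,\rho_E)$. Under error 1 or 2, $t_c\le1/n$ and $w_i\ge1/(256n)$, so $nt_c^2\le256w_i$. Otherwise, error 3 contributes at most $2w_3$ to $t_c$, and error 4 contributes $H\omega\le p\alpha/n$. Since $w_3\le1/(2n)$, in this case $nt_c^2$ is at most $6$ times the largest $w_i$ among the errors made. Thus $nt_c^2\le1536(L_c(\pi)+W_c)$ in every case.

By Cauchy--Schwarz, all $\epsilon$-optimal policies simultaneously satisfy
\[
\TV(\rho_\pi,\rho_E)^2\le n\sum_ct_c^2\le1536\Bigl(L^{\log}_\F(\pi_E)+\epsilon+\sum_cW_c\Bigr).
\]
The right side has mean at most $1536(15n/m+\epsilon)$. Jensen's inequality and \eqref{eq:prop} give the bound for general $\epsilon$. The bound on the risk follows because $2\ell\le18n/m$.
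\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}(ii)]
A set of mass $w$ is missed by the data with probability at most $1/(mw)$. One \textsf{stay} pair determines $g_c$. At most two tree pairs of the busy room determine $v_c$: the entrance pair in the wide shape, or the last left turn and the last right turn in the narrow shape. So, except with probability $O(nT/m)$, every consistent policy has the right $g_c$ and $v_c$. The exceptional event contributes $O(T/m)$ to the expected total variation, since the block has mass $1/n$.

Given the right $g_c$ and $v_c$, a wrong $\tau_c$ requires missing $h_c$ and costs at most $2\rho_E(h_c)$. A wrong $\sigma_c$ requires missing $x_c$ and costs $H\rho_E(x_c)$. Each block therefore contributes $O(H/m)$ in expectation. By \eqref{eq:prop}, the risk is $O(H^2n/m)$.

For the lower bound, flip $\sigma_c$ in every block where $x_c$ was not observed. The resulting policy is consistent with the data. With the reward from Theorem~\ref{thm:lower}, its expected discrepancy is $Hp\alpha(1-\omega)^m$. If $m\le nH$, then $m\omega\le1/2$, and this is at least $pH/64$.
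\end{proof}

\section{Proofs of Results in Section \ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem \ref{thm:exact}, lower bound]
\emph{The instance.} Let $k=\min\{\lfloor H\rfloor-1,\lfloor8\log A\rfloor\}$, so that $k\ge1$ and $k\ge\frac13\min\{H,\log A\}$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. Greedy selection therefore gives a code $\C\subseteq\{\pm1\}^k$ of size $\lceil e^{k/8}\rceil$ with pairwise distances above $k/4$. Note that $2\le|\C|\le A$.

Put $K=2^{27}$ and $\theta=1/(1+k+Kk)$. Each of $n$ blocks has a root $u_c$ with action set $\C$, and $2k$ absorbing single-action cells $(c,j,b)$. The root has initial mass $(k+1)\theta/n$, and each cell has initial mass $K\theta/(2n)$. Action $v$ stays at the root with probability $\chi$. Otherwise it moves to $(c,j,v_j)$ with $j$ uniform. We choose $\chi\in[0,1)$ so that $(1-\gamma)/(1-\gamma\chi)=1/(k+1)$, which is possible because $2\le k+1\le H$.

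Each root then has occupancy $\theta/n$ and passes occupancy $k\theta/n$ to its cells. So Lemma~\ref{lem:deficit} applies with
\[
\lambda=\frac{m\theta}n,\qquad e_{c,v}=\delta_{(u_c,v)}+\sum_{j=1}^k\delta_{(c,j,v_j)},
\]
and with $\nu$ equal to $K\lambda/2$ on each cell. Let $N_c$ be the number of samples at $u_c$.

Draw the expert's actions $a_c\in\C$ independently and uniformly. Give cell $(c,j,b)$ the reward $b\,a_{c,j}$, and give the roots reward zero. The expert is optimal. The distance of the code gives
\begin{equation}\label{eq:gap}
V^{\pi_E}-V^{\hat w}\ge\frac{H\theta k}{2n}\sum_c\bigl(1-\hat w_c(a_c)\bigr).
\end{equation}

\emph{The vector $Z$ reveals little about $a_c$.} Fix $c$. The samples at the two cells $(c,j,\pm)$ come from two mixture components. Let $J_j$ count those from the mass passed on by the root, and let $U_j$ count those from $\nu$. Then $\E J_j=\E N_c=\lambda$ and $\E U_j=K\lambda$. The joint law of these counts, over all blocks, does not depend on the expert.

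Condition on all these counts, and on the actions and samples of the other blocks. Call this information $\mathcal G$. Given $\mathcal G$, the action $a_c$ is still uniform on $\C$. The vector $Z$ vanishes at the roots, and the sums $Z(c,j,+)+Z(c,j,-)$ are determined by $\mathcal G$. The remaining coordinates are
\[
Z(c,j,+)=B_j+(J_j-N_c)\one[a_{c,j}=+1],
\]
where the $B_j\sim\mathrm{Bin}(U_j,1/2)$ are independent of each other and of $a_c$.

Let $P_j^+$ and $P_j^-$ be the two possible laws of this coordinate. The law of $B_j$ is unimodal, and its largest atom is at most $(U_j+1)^{-1/2}$. A unit shift therefore changes it by at most this amount in total variation. Hence
\[
\sum_j\TV(P_j^+,P_j^-)\le\Gamma:=\sum_j\frac{|J_j-N_c|}{\sqrt{U_j+1}}.
\]
Given $\mathcal G$, the distribution $q_c$ of Lemma~\ref{lem:deficit} is a function of these $k$ coordinates. So
\[
\E[q_c(a_c)\mid\mathcal G]\le\frac1{|\C|}\sum_{z\in\mathbb Z^k}\prod_j\max\{P_j^+(z_j),P_j^-(z_j)\}=\frac1{|\C|}\prod_j\bigl(1+\TV(P_j^+,P_j^-)\bigr)\le\frac{e^\Gamma}{|\C|}.
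\]
If $\Gamma\le k/32$, this is at most $|\C|^{-3/4}\le2^{-3/4}<2/3$.

\emph{The deficit.} We have $\E(J_j-N_c)^2=2\lambda$ and $\E[1/(U_j+1)]\le1/(K\lambda)$. By Cauchy--Schwarz, $\E\Gamma\le k\sqrt{2/K}=2^{-13}k$. Therefore $\Pr(\Gamma>k/32)\le2^{-8}$.

Let $W=(\lambda-N_c)_+$ and $\mu=\min\{\lambda,\sqrt\lambda\}$. The variance of $N_c$ lies between $\lambda/2$ and $\lambda$. So $\E W^2\le\mu^2$, and Lemma~\ref{lem:moment} gives $\E W=\frac12\E|N_c-\lambda|\ge\mu/8$. Another use of Cauchy--Schwarz gives
\[
\E\bigl[W\one[\Gamma\le k/32]\bigr]\ge\frac\mu8-\frac\mu{16}=\frac\mu{16}.
\]
Both $W$ and $\Gamma$ are determined by $\mathcal G$. Lemma~\ref{lem:deficit} now yields
\[
\E[1-\hat w_c(a_c)]\ge\frac{\mu}{48\lambda}=\frac1{48}\min\{1,\lambda^{-1/2}\}.
\]
Finally, $\theta k\ge1/(K+2)$ and $\lambda\le m/(nk)$. By \eqref{eq:gap}, the expected discrepancy, averaged over experts, is $\Omega(H\min\{1,\sqrt{nk/m}\})$. Some expert attains at least this average.
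\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, upper bound]
Let $X_0$ be the set of pairs at decision states. For $x\in X_0$, consider the excursion that begins with $x$ and ends just before the next visit to a decision state. Let $e_x$ be its vector of expected discounted visit counts, and put $\Lambda_x=\|e_x\|_1\le H$. These do not depend on the policy. Cutting a trajectory at its visits to decision states gives
\[
\rho_\pi=\nu+\sum_{x\in X_0}\rho_\pi(x)\,e_x,
\]
where $\nu\ge0$ does not depend on $\pi$. In particular, $\sum_x\rho_\pi(x)\Lambda_x\le1$. We give two objectives.

\emph{The bound with $H$.} Let $\D$ consist of the functions with $|f(x)|\le\Lambda_x$ on $X_0$ and $f=0$ elsewhere. Then $\nD z=\sum_{x\in X_0}\Lambda_x|z(x)|$. A minimizer $\pi$ satisfies
\[
\|\rho_\pi-\rho_E\|_1\le\nD{\rho_\pi-\rho_E}\le2\nD{\hat\rho-\rho_E}.
\]
The expert uses at most $n$ pairs of $X_0$. By Cauchy--Schwarz,
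\[
\E\nD{\hat\rho-\rho_E}\le\sum_{x\in X_0}\Lambda_x\sqrt{\rho_E(x)/m}\le\sqrt{nH/m}.
\]
So $\Risk_0(L_\D)\le2H\sqrt{nH/m}$.

\emph{The bound with $\log A$.} There are at most $A^{2n}$ sets $P\subseteq X_0$ with two pairs at each decision state. For each, the space $E_P=\mathrm{span}\{e_x:x\in P\}$ has dimension at most $2n$. Its $\ell_1$ unit sphere has a $\frac12$-net of size at most $5^{2n}$. Let $\D'$ consist of zero, the sign vectors of all net points, and their negatives. Then $\log|\D'|=O(n\log A)$, and $\|z\|_1\le2\|z\|_{\D'}$ on every $E_P$.

Define $\Psi(z)=\|z\|_{\D'}$ if $z$ has at most one nonzero entry at each decision state, and $\Psi(z)=+\infty$ otherwise. This function is lower semicontinuous, and it is finite at the expert's residual. Since $\hat\rho$ vanishes on non-expert actions, a minimizer $\pi$ puts mass on at most one such action per decision state. Hence $\rho_\pi-\rho_E$ lies in some $E_P$, and
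\[
\|\rho_\pi-\rho_E\|_1\le2\|\rho_\pi-\rho_E\|_{\D'}\le4\|\hat\rho-\rho_E\|_{\D'}.
\]
So $\Risk_0(L_\Psi)\le4H\,\dev(\D')=O(H\sqrt{n\log A/m})$. Together with the trivial bound $2H$, this completes the proof.
\end{proof}

\end{document}
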